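# Towards Optimal Online Exploration for RLHF: The Minimax Regret in All Model Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning with human feedback (RLHF) improves a KL-regularized policy by comparing answers sampled from the policies it deploys. For the bandit model with $A$ actions, rewards in $[0,R]$ and regularization strength $\beta$, Li and Yan (2025) proved a regret bound of order $T^{(\beta+1)/(\beta+2)}$ with no exponential factor. They asked for the right dependence on $T$, $A$ and $R$. We determine the minimax regret under their assumption jointly in all model parameters, up to a fixed power of $(1+\beta)\log(AT)$. For example, fix $\beta>0$ and the alignment parameters, and take $R=\log(AT)$. The minimax regret is then of order
$$(AT)^{\frac{\beta}{\beta+1}}+\min\Big\{AT^{\frac{\beta}{2\beta+1}},\;A^{2/3}T^{1/3}\Big\}.$$
The leading term in $T$ is sublinear in $A$, and it grows more slowly than $\sqrt T$ for every $\beta<1$. The upper bound comes from a new exploration scheme that groups actions into levels of similar reward. Up to the same logarithmic factor, its guarantee is at least as strong as that of Li and Yan on every instance.

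## 1 Introduction

RLHF aligns a language model by fitting a reward to pairwise human comparisons and maximizing that reward under a KL penalty towards a reference policy (Christiano et al., 2017; Ouyang et al., 2022). In online RLHF the compared answers are drawn from the learner's own policies. These policies must therefore perform well and also produce informative comparisons.

The main obstacle is saturation: a comparison between two answers whose rewards differ by $g$ carries information of order $e^{-g}$ about that difference. Accordingly, the $\sqrt T$ guarantees of optimistic methods (Cen et al., 2025; Xie et al., 2025) contain factors exponential in the reward range. Chen et al. (2025) obtained polynomial sample complexity through a preference-based notion of regret. For the KL-regularized regret, the closest work to ours is Li and Yan (2025). By updating the comparison policy in every round, they removed the exponential factors in the bandit model at the rate $T^{(\beta+1)/(\beta+2)}$.

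Other work treats regularization and saturation separately. When rewards are observed directly, KL regularization permits logarithmic regret (Zhao et al., 2025), and the minimax regret is $\min\{A/\beta,\sqrt{AT}\}$ up to logarithms (Ji et al., 2026). Fast rates are also known under preference feedback when the reward range is treated as a constant (Wu et al., 2025; Wang et al., 2026). For unregularized dueling bandits with general reward classes, Zhang et al. (2026) and Ben Yahmed et al. (2026) move the exponential factor from the $\sqrt T$ term into an additive term. To our knowledge, no matching bounds are available when regularization and saturation are both present.

This paper supplies such bounds for the model of Li and Yan. Theorem 1 strengthens their instance-dependent guarantee and lowers the exponent of $T$ to $\beta/(\beta+1)$. Theorem 2 gives matching upper and lower bounds in $T$, $A$, $R$, $\beta$ and both alignment parameters. It separates two costs of saturation. Measuring a large reward gap is paid for essentially once, however many actions lie beyond the gap. Telling those actions apart has a different cost, which produces the exponents $\beta/(2\beta+1)$ and $1/3$.

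## 2 Model set-up

**Preliminaries.** We use the bandit setting in which Li and Yan prove their theorem. The action set $\mathcal A$ has size $A\ge2$. The learner knows a reference policy $\pi_{\mathsf{ref}}$ with full support, the horizon $T\ge2$, the parameter $\beta>0$, and a reward bound $R\ge1$ (their $r_{\max}$).

**Reward modeling.** An unknown reward $r^\star:\mathcal A\to[0,R]$ determines comparisons through the Bradley–Terry model
$$\mathbb P(a\succ b)=\sigma\big(r^\star(a)-r^\star(b)\big),\qquad \sigma(z)=(1+e^{-z})^{-1}.$$
If $a=b$, a fair coin decides whether the first answer wins. Fix a maximizer $a^\star$ of $r^\star$, and write $\Delta(a)=r^\star(a^\star)-r^\star(a)$.

**RL fine-tuning.** The objective $J(\pi,r)=\mathbb E_\pi r-\beta\,\mathsf{KL}(\pi\|\pi_{\mathsf{ref}})$ is maximized by $\pi_r\propto\pi_{\mathsf{ref}}e^{r/\beta}$. With $\pi^\star=\pi_{r^\star}$, the suboptimality of a policy is
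$$\mathsf{Reg}(\pi):=J(\pi^\star,r^\star)-J(\pi,r^\star)=\beta\,\mathsf{KL}(\pi\|\pi^\star).$$

**Online RLHF.** In round $t$ the learner chooses $\pi^{(t)}$, using the past and possibly internal randomness. Two answers $a_1^t\sim\pi^{(t-1)}$ and $a_2^t\sim\pi^{(t)}$ are drawn independently and compared, where $\pi^{(0)}:=\pi^{(1)}$. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\mathsf{Reg}(\pi^{(t)}).$$

**Notation.** Let $\ell=\log(AT)$ and $L=(1+\beta)\ell$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide a universal power of $L$. They never hide $R$ or $1/\beta$.

## 3 RLHF with online exploration

We first recall the guarantee to be improved and explain where it loses. We then describe our scheme.

### 3.1 Limitations of existing approaches

Li and Yan maximize the log-likelihood plus an optimistic value term with non-decreasing weights $\alpha_t>A\log T$. Their Theorem 1 bounds the regret, with high probability, by a constant times
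$$
\begin{aligned}
\mathcal R_{\mathsf{LY}}={}&RA^2\sqrt{T\log T}+\sum_{t=1}^T\frac{AR\log T}{\alpha_t}+A^2\alpha_TR^2\\
&+(R+\log T)\sum_{r^\star(a)\ge r^\star(b)}\min\bigg\{e^{r^\star(a)-r^\star(b)}\alpha_TR,\ \Big(T\frac{\pi_{\mathsf{ref}}(b)}{\pi_{\mathsf{ref}}(a)}\Big)^{\frac\beta{\beta+1}}(\alpha_TR)^{\frac1{\beta+1}}\bigg\}.
\end{aligned}\tag{3.1}
$$
This bound never falls below $\sqrt T$, and it charges every pair of actions separately. The next example indicates which costs are unavoidable. The discussion is informal, and Appendix A proves the corresponding lower bounds.

**Example 1.** One action has reward $\log x$. The other $A-1$ actions have rewards near $0$ and total mass $P$ under $\pi^\star$.

Measuring the large gap takes about $x$ comparisons. One representative of the lower group suffices for this purpose.

The learner must also resolve the small differences inside the lower group, and there are three ways to do so. Comparing lower actions with the top action costs regret about $Ax/\beta$. Waiting for two lower actions to be drawn together costs about $A/(\beta P)$. Occasionally deploying a policy supported on the lower group costs about $\sqrt{ATP}$. The smaller of the last two quantities is at most $(A^2T/\beta)^{1/3}$. An optimal scheme has to use whichever of the three is cheapest.

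### 3.2 Our approach: exploration by levels

A *query* $(p,p')$ deploys $p$ and then $p'$ in two consecutive rounds and keeps only the second comparison. It thus compares independent draws from $p$ and $p'$, at cost $\mathsf{Reg}(p)+\mathsf{Reg}(p')$. A *duel* is a query with two point masses.

Put $u=20\ell$ and $w=\lceil16u\rceil$. Each occurrence of $\widehat p(a,b)$ below denotes the fraction of wins of $a$ in $\lceil10^4u\rceil$ fresh duels against $b$. The algorithm halts as soon as $T$ rounds have elapsed.

**Algorithm 1, Stage I (forming levels).** Start with $U=\mathcal A_0:=\{a:\pi_{\mathsf{ref}}(a)\ge e^{-R/\beta}/(AT)\}$. For $k=1,2,\dots$, while $U\neq\varnothing$:

1. *Leader.* Start from any $b\in U$ and pass once through the other $a\in U$, replacing $b$ by $a$ whenever $\widehat p(a,b)\ge0.52$. Call the result $b_k$.
2. *Depth.* If $k=1$, set $h_1=1$. Otherwise set
$$\lambda=\Big(\frac{T\,\pi_{\mathsf{ref}}(U)}{R\,\pi_{\mathsf{ref}}(S_1)}\Big)^{\frac\beta{\beta+1}},$$
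and duel $b_k$ against $b_1$ until $b_k$ has won $w$ times, with a budget of $\lceil9w\lambda\rceil$ duels. If the $w$-th win comes at duel $n$, set $h_k=n/w$. If it does not come, discard $U$ and end Stage I.
3. *Level.* Set $S_k=\{b_k\}\cup\{a\in U\setminus\{b_k\}:\widehat p(a,b_k)\ge0.35\}$, and remove $S_k$ from $U$.

Let $S_1,\dots,S_K$ be the levels formed, and let $G$ be their union. Define $H=\max_kh_k$, $\chi_{kk'}=\max\{h_k/h_{k'},h_{k'}/h_k\}$, and the box
$$\mathcal F=\{f\in\mathbb R^G:\ |f(a)+\log h_k|\le2\text{ for all }k\text{ and }a\in S_k\}.$$
For $f\in\mathbb R^G$, let $\pi_f\propto\pi_{\mathsf{ref}}e^{f/\beta}$ on $G$, and write $D_f(q)=\beta\,\mathsf{KL}(q\|\pi_f)$. A *test set* is either a level or a singleton in $G$.

**Algorithm 1, Stage II (refining rewards).** Let $f_1$ be the center of $\mathcal F$. In epoch $j=1,2,\dots$, put $\varepsilon=\varepsilon_j=2^{3-j}$ and proceed as follows.

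1. *Policy.* Among distributions on $G$, let $\pi$ minimize
$$D_{f_j}(\pi)-\frac{\varepsilon}{|G|}\sum_{a\in G}\log\pi(a)-\frac\varepsilon K\sum_{k=1}^K\log\pi(S_k).\tag{3.2}$$
Write $P_k=\pi(S_k)$ and $p_k=\pi(\cdot\mid S_k)$, and let $k_\star$ maximize $P_k$.
2. *Length.* With $C_0$ a large universal constant, set
$$\theta_k=\min\Big\{\frac1{P_k},\max\Big\{1,\frac{\beta P_k}\varepsilon\Big\}\Big\},\qquad v_j=\max_k\min\{\chi_{kk_\star},\theta_k\},\qquad n_j=\Big\lceil\frac{C_0uK^3(Av_j+H)}{\varepsilon\max\{\beta,\varepsilon\}}\Big\rceil.$$
3. *Sampling.* Make $n_j$ independent queries. Each is $(p_k,p_k)$ with probability $\eta_k=\frac12\min\{P_k,\varepsilon/\beta\}$, for $k\le K$, and is $(\pi,\pi)$ otherwise. Let $\mu$ be the resulting law of the compared pair.
4. *Estimation.* For test sets $E,E'$, let $X(E,E')$ count the queries of this epoch in which the pair lies in $E\times E'$ and the first answer wins. Let
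$$m_f(E,E')=\sum_{a\in E,\,b\in E'}\mu(a,b)\,\sigma\big(f(a)-f(b)\big).$$
Choose as $f_{j+1}$ any $f\in\mathcal F$ satisfying
$$\Big|\sqrt{X(E,E')}-\sqrt{n_jm_f(E,E')}\Big|\le\sqrt u\quad\text{for all test sets }E,E'.\tag{3.3}$$
If there is none, set $f_{j+1}=f_j$.

Several ingredients come from earlier work. The leader scan is the sequential elimination of Falahatgar et al. (2017). Grouping Bradley–Terry items of similar strength appears in Chen, Gao and Zhang (2022). The barrier on actions in (3.2) is a regularized form of inverse gap weighting (Abe and Long, 1999; Foster et al., 2020). The induction in Section 5.3 follows the pattern of Agarwal et al. (2014) and Simchi-Levi and Xu (2022). What we add is the budget for measuring depth, the barrier on levels, the within-level queries, and an entrywise error bound that combines the three options of Example 1.

## 4 Theoretical results

For each action, let
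$$\rho(a)=\frac{\pi_{\mathsf{ref}}(\{b:r^\star(b)\le r^\star(a)\})}{\pi_{\mathsf{ref}}(a^\star)}.$$
The instance enters our bound through two numbers,
$$\Lambda=1\vee\max_a\min\Big\{e^{\Delta(a)},\Big(\frac{T\rho(a)}R\Big)^{\frac\beta{\beta+1}}\Big\},\qquad M=1\vee\max_a\min\Big\{e^{\Delta(a)},\Big(\frac{T\rho(a)}A\Big)^{\frac\beta{2\beta+1}}\Big\}.$$
We also define
$$\Phi(x,y)=\min\Big\{\frac x\beta,\sqrt{xT}\Big\}+\min\Big\{\frac{Ay}\beta,\Big(\frac{A^2T}\beta\Big)^{1/3},\sqrt{AT}\Big\}.$$
Our first result requires no relation between $r^\star$ and $\pi_{\mathsf{ref}}$. It is proved in Section 5.

**Theorem 1.** *On every instance, Algorithm 1 satisfies*
$$\mathcal R(T)=\widetilde O\big(R(A+\Lambda)+\Phi(\Lambda,M)\big)$$
*with probability at least $1-T^{-10}$, and also in expectation.*

The next proposition, proved in Appendix D, shows that no choice of weights makes (3.1) better than this bound by more than the hidden factors.

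**Proposition 1.** *For every instance and all non-decreasing weights $\alpha_t>A\log T$,*
$$R(A+\Lambda)+\Phi(\Lambda,M)\lesssim\mathcal R_{\mathsf{LY}}\log T.$$

To obtain explicit rates, we adopt the alignment condition of Li and Yan.

**Assumption 1.** *For parameters $\kappa,\tau\ge1$, every pair of actions with $e^{r^\star(a)-r^\star(b)}\ge\tau$ satisfies $\pi_{\mathsf{ref}}(b)\le\kappa\,\pi_{\mathsf{ref}}(a)$.*

The condition is vacuous for $\tau>e^R$, so we take $\tau\le e^R$. Set
$$\Lambda_\kappa=\min\Big\{e^R,\Big(\frac{A\kappa T}R\Big)^{\frac\beta{\beta+1}}\Big\},\qquad M_\kappa=\min\Big\{e^R,(\kappa T)^{\frac\beta{2\beta+1}}\Big\},$$
and let $\bar\Lambda=\tau\vee\Lambda_\kappa$ and $\bar M=\tau\vee M_\kappa$. Under Assumption 1, every action has $e^{\Delta(a)}<\tau$ or $\rho(a)\le A\kappa$. Hence $\Lambda\le\bar\Lambda$ and $M\le\bar M$. Without knowing $\kappa$ or $\tau$, Algorithm 1 therefore achieves
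$$\mathcal R(T)=\widetilde O\big(R(A+\Lambda_\kappa+\tau)+\Phi(\bar\Lambda,\bar M)\big).\tag{4.1}$$
The term $R\tau$ can be removed when $\kappa$ and $\tau$ are known, and every other term is necessary.

**Theorem 2.** *Suppose that $T\ge R(A+\Lambda_\kappa)+\tau$. Then*
$$\inf_{\text{algorithms}}\ \sup_{(\pi_{\mathsf{ref}},r^\star)}\mathbb E\,\mathcal R(T)=\widetilde\Theta\big(R(A+\Lambda_\kappa)+\Phi(\bar\Lambda,\bar M)\big),$$
*where the supremum is over instances satisfying Assumption 1, and the algorithm is given $\pi_{\mathsf{ref}}$, $\kappa$ and $\tau$.*

The lower bound is proved in Appendix A and the upper bound in Appendix C.

**Remark 1.** Fix $\beta,\kappa,\tau$, take $R=\log(AT)$, and let $T$ satisfy the condition of Theorem 2. The theorem then gives the rate displayed in the abstract. At $\beta=1/2$ there are three regimes:

| Horizon | Minimax regret, up to logarithms |
|---|---|
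| $T\le A^4$ | $A^{2/3}T^{1/3}$ |
| $A^4\le T\le A^8$ | $AT^{1/4}$ |
| $T\ge A^8$ | $(AT)^{1/3}$ |

The leading term that Li and Yan derive from (3.1) in this case is $A^{8/5}T^{3/5}$. They conjectured that avoiding exponential factors forces a rate worse than $\sqrt T$. By Theorem 2, this is so exactly when $\beta>1$.

**Remark 2.** Li and Yan also study the condition $e^{r^\star(a)-r^\star(b)}\le\bar\mu\,\pi_{\mathsf{ref}}(a)/\pi_{\mathsf{ref}}(b)$ for all $a,b$, under which they obtain the exponent $(2\beta+1)/(3\beta+2)$. This condition gives $\rho(a)\le A\bar\mu e^{-\Delta(a)}$. Hence $\Lambda\le1\vee(A\bar\mu T/R)^{\beta/(2\beta+1)}$ and $M\le(\bar\mu T)^{\beta/(3\beta+1)}$. Theorem 1 lowers the exponent to $\beta/(2\beta+1)$, with no retuning.

## 5 Proof of Theorem 1

### 5.1 Step 1: regret decomposition

Call one evaluation of $\widehat p$, one depth measurement, or one epoch a *batch*. Given the past at its start, a batch is an initial segment of an i.i.d. sequence of queries. In a Stage I batch we track the number of wins of the first action. In an epoch we track every $X(E,E')$ and, for each $k$, the number of queries of type $(p_k,p_k)$. This makes at most $5A^2$ counts per batch.

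Let $\mathcal E$ be the event that, for every batch, every tracked count and every $n\le T$,
$$|\sqrt X-\sqrt{np}|\le\sqrt u.\tag{5.1}$$
Here $X$ is the count after $n$ queries and $p$ is its success probability. At most $T$ batches are started, so Lemma 5(b) gives $\mathbb P(\mathcal E^c)\le10A^2T^2e^{-u}\le T^{-10}$.

Every deployed policy $q$ is supported on $\mathcal A_0$. Since $J(\pi^\star,r^\star)\le r^\star(a^\star)$,
$$\mathsf{Reg}(q)\le\mathbb E_q\Delta+\beta\max_{a\in\mathcal A_0}\log\frac1{\pi_{\mathsf{ref}}(a)}\le2R+\beta\ell.\tag{5.2}$$
A bound on $\mathcal E$ therefore implies the same bound in expectation. We work on $\mathcal E$ from now on.

Let $a^\circ$ be a best action of $\mathcal A_0$, chosen to be $a^\star$ if $a^\star\in\mathcal A_0$. Because $\mathcal A_0$ is defined by a threshold on $\pi_{\mathsf{ref}}$, we have $\pi_{\mathsf{ref}}(a^\circ)\ge\pi_{\mathsf{ref}}(a^\star)$. The following lemma is proved in Appendix B.1.

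**Lemma 1.** *Stage I incurs regret $\widetilde O(R(A+\Lambda))$. If it is completed, then $K\lesssim\ell$, $1\le h_k\le10\Lambda$ for all $k$, and $a^\circ\in S_1$. Moreover, the restriction $r$ of $r^\star-r^\star(b_1)$ to $G$ lies in $\mathcal F$, and*
$$\log\frac1{\pi^\star(G)}\le\frac{2+R\Lambda}T.$$

Since $\pi_r=\pi^\star(\cdot\mid G)$, every distribution $q$ on $G$ satisfies $\mathsf{Reg}(q)=D_r(q)+\beta\log(1/\pi^\star(G))$. Consequently,
$$\mathcal R(T)\le\widetilde O\big(R(A+\Lambda)\big)+\sum_{t\text{ in Stage II}}D_r(\pi^{(t)}).\tag{5.3}$$

### 5.2 Step 2: bounding reward errors

Fix an epoch $j$. For $a\in S_k$, define
$$\omega(a)=\frac1{|G|\pi(a)}+\frac1{KP_k}.$$
The first lemma below controls the mean of $\omega$ under any policy. The second shows that $\omega$ controls the estimation error at every action. They are proved in Appendices B.2 and B.3.

**Lemma 2.** *For every distribution $q$ on $G$ and every $k$,*
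$$D_{f_j}(\pi)\le2\varepsilon,\qquad\varepsilon\,\mathbb E_q\omega\le2\varepsilon+D_{f_j}(q),\qquad D_{f_j}(p_k)\le\beta\log\frac1{P_k}+\frac{2\varepsilon}{P_k}.$$

**Lemma 3.** *Suppose that epoch $j$ is completed, and let $d=f_{j+1}-r$. There is $c\in\mathbb R$ such that*
$$(d(a)-c)^2\lesssim\frac{uK^3(Av_j+H)}{n_j}\,\omega(a)\qquad\text{for all }a\in G.$$

The constant in Lemma 3 does not depend on $C_0$. We fix $C_0$ so large that
$$(d(a)-c)^2\le\frac{\varepsilon\max\{\beta,\varepsilon\}}{768}\,\omega(a).\tag{5.4}$$

### 5.3 Step 3: comparing true and estimated suboptimality

We show by induction that, in every epoch that starts,
$$D_r(q)\le2D_{f_j}(q)+\varepsilon_j\quad\text{and}\quad D_{f_j}(q)\le2D_r(q)+\varepsilon_j\qquad\text{for all }q\text{ on }G.\tag{5.5}$$
Note that $D_f(q)=\max_{q'}J(q',f)-J(q,f)$, with the maximum taken over distributions on $G$. The case $j=1$ follows because $\|f_1-r\|_\infty\le2$ and $\varepsilon_1=4$.

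Suppose that (5.5) holds in a completed epoch $j$, and write $D=D_r(q)$. Apply (5.4), Lemma 2 and (5.5) to both $q$ and $\pi_r$. This gives
$$\mathbb E_q(d-c)^2+\mathbb E_{\pi_r}(d-c)^2\le\frac{\max\{\beta,\varepsilon\}}{768}(6\varepsilon+2D).$$
By Lemma 5(a), $\sum_a(q(a)-\pi_r(a))^2/(q(a)+\pi_r(a))\le2\min\{1,D/\beta\}$. Also, $\max\{\beta,\varepsilon\}\min\{1,D/\beta\}\le D+\varepsilon$. The Cauchy–Schwarz inequality now yields
$$\langle q-\pi_r,d\rangle^2=\langle q-\pi_r,d-c\rangle^2\le\frac{12}{768}(D+\varepsilon)^2=\Big(\frac{D+\varepsilon}8\Big)^2.$$

Define $\Gamma(q)=J(\pi_r,f_{j+1})-J(q,f_{j+1})=D-\langle q-\pi_r,d\rangle$. The last display and $\Gamma(\pi_r)=0$ imply $\min\Gamma\in[-\varepsilon/8,0]$. Since $D_{f_{j+1}}(q)=\Gamma(q)-\min\Gamma$,
$$\tfrac78D-\tfrac18\varepsilon\le D_{f_{j+1}}(q)\le\tfrac98D+\tfrac14\varepsilon.$$
This proves (5.5) for epoch $j+1$, where $\varepsilon_{j+1}=\varepsilon/2$.

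### 5.4 Step 4: summing over epochs

A completed epoch satisfies $T\ge n_j\ge1/(\varepsilon_j(\beta+4))$. Hence every epoch that starts has $\varepsilon_j\ge1/(2T(\beta+4))$, and there are $O(L)$ such epochs. Fix one and write $v=v_j$.

Lemma 2 and (5.5) give $D_r(\pi)\le5\varepsilon$. For $P\in(0,1]$ and $y>0$, we have $\min\{P,y\}\log(1/P)\le y(1+\log_+(1/y))$. Taking $y=\varepsilon/\beta$, we obtain
$$\eta_kD_r(p_k)\le\eta_k\Big(2\beta\log\frac1{P_k}+\frac{4\varepsilon}{P_k}+\varepsilon\Big)\lesssim L\varepsilon.$$

The epoch starts $N\le\min\{T,n_j\}$ queries. By (5.1), at most $2N\eta_k+2u$ of them have type $(p_k,p_k)$. We bound the cost of the additional $2u$ queries by (5.2). The epoch then contributes to (5.3) at most
$$\widetilde O(R+N\varepsilon)\le\widetilde O(R+Z_1+Z_2),$$
where
$$Z_1=\min\Big\{T\varepsilon,\frac H{\max\{\beta,\varepsilon\}}\Big\},\qquad Z_2=\min\Big\{T\varepsilon,\frac{Av}{\max\{\beta,\varepsilon\}}\Big\}.$$
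Since $H\le10\Lambda$, we have $Z_1\lesssim\min\{\Lambda/\beta,\sqrt{\Lambda T}\}$.

For $Z_2$, the definition of $\theta_k$ gives $v\le\max\{1,\sqrt{\beta/\varepsilon}\}$. Thus
$$Z_2\le\min\Big\{T\varepsilon,\frac A\varepsilon,\frac A{\sqrt{\beta\varepsilon}}\Big\}\le\min\Big\{\sqrt{AT},\Big(\frac{A^2T}\beta\Big)^{1/3}\Big\}.$$

It remains to prove $Z_2=\widetilde O(AM/\beta)$. This is immediate if $v\le20M$, so assume $v>20M$. Let $k$ attain the maximum defining $v$, and let $i\in\{k,k_\star\}$ be the index with the larger $h_i$. Then
$$h_i\ge\chi_{kk_\star}\ge v,\qquad P_i\ge P_k\ge v\varepsilon/\beta.$$
Because $\mathsf{KL}(\pi\|\pi_r)\le5\varepsilon/\beta$, Lemma 5(a) gives $P_i\le2\pi_r(S_i)+10\varepsilon/\beta$. Hence $\pi_r(S_i)\ge v\varepsilon/(4\beta)$.

Let $a$ be a best action of $S_i$, and put $x=v/e^2>M$. Since $r(a^\circ)\ge0$ and $r\in\mathcal F$, we have $\Delta(a)\ge r(a^\circ)-r(a)\ge\log x$. It follows that
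$$\frac{x\varepsilon}\beta\le\pi_r(S_i)\le\frac{\pi_r(S_i)}{\pi_r(a^\circ)}\le\rho(a)\,x^{-1/\beta}.$$
As $e^{\Delta(a)}>M$, the definition of $M$ forces $T\rho(a)\le AM^{2+1/\beta}$. Therefore
$$Z_2\le T\varepsilon\le\beta AM^{2+1/\beta}x^{-1-1/\beta}\le\beta AM\le L^2AM/\beta.$$
Summing over the $O(L)$ epochs in (5.3) proves Theorem 1. ∎

## 6 Discussion

We have characterized the minimax regret of online RLHF in the bandit model of Li and Yan, up to powers of $(1+\beta)\log(AT)$. This answers their questions about the rate in $T$ and the dependence on $A$ and $R$.

Several questions remain. Our guarantees concern a new algorithm, and we do not know whether theirs attains the same rates. The results are statistical: (3.3) is a nonconvex feasibility problem, and we make no claim about running time. We have not optimized the logarithmic factors. Finally, it is open whether the two costs of saturation separate in the same way when a reward model is shared across prompts.

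## Appendix A: Proof of the lower bound in Theorem 2

Fix an algorithm. Let $V$ be its worst expected regret over the instances satisfying Assumption 1, which we call *admissible*. We may assume $V<\infty$. We use Assouad's and Le Cam's methods (Yu, 1997) and the single-good-arm construction of Auer et al. (2002).

Write $\mathcal A=\{0\}\cup B$ with $|B|=A-1$. In a *two-block instance*, action $0$ has strictly the largest reward and $\pi_{\mathsf{ref}}$ is constant on $B$. Such an instance is admissible if all reward gaps are below $\log\tau$, or if $\pi_{\mathsf{ref}}(B)/\pi_{\mathsf{ref}}(0)\le(A-1)\kappa$.

Let $y_t=\pi^{(t)}(B)$. Let $N_\times$ count the comparisons between $0$ and $B$, and let $N_B$ count those inside $B$. The two answers are independent and $y_0=y_1$, so
$$\mathbb EN_\times\le3\,\mathbb E\sum_{t=1}^Ty_t,\qquad\mathbb EN_B\le\tfrac32\,\mathbb E\sum_{t=1}^Ty_t^2.\tag{A.1}$$
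For two instances with the same $\pi_{\mathsf{ref}}$, the chain rule expresses the KL divergence between the laws of the transcript as the expected sum of the divergences of the individual comparisons. We also use the inequality $\beta^{-2}\le e^{1/\beta}$ several times.

### A.1 A hypercube of two-block instances

**Lemma 4.** *Let $1\le x\le e^{R-1}$ and $0<P\le1/10$. Suppose that $ex<\tau$ or $ePx^{1/\beta}\le(A-1)\kappa$. Then:*

*(a) $V\gtrsim(1+\beta)^{-2}\min\{\beta TP,\ x/\beta\}$.*

*(b) If also $P\le1/x$, then $V\gtrsim(1+\beta)^{-2}\min\{\beta TP,\ Ax/\beta,\ \sqrt{ATP}\}$.*

*Proof.* Split $B$ into $m$ equal groups $B_1,\dots,B_m$, with $m=1$ for (a) and $m=A-1$ for (b). Let $0<\delta\le\delta_0:=\beta/(2+2\beta)$. For $s\in\{0,1\}^m$, define a two-block instance by
$$r_s(0)=\log x+2\delta,\qquad r_s(a)=\delta s_i\ \ (a\in B_i),\qquad\frac{\pi_{\mathsf{ref}}(B)}{\pi_{\mathsf{ref}}(0)}=Px^{1/\beta}e^{2\delta/\beta}.$$
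Since $2\delta\le\min\{1,\beta\}$, these instances are admissible. Their optimal policies satisfy $\pi_s^\star(B_i)/\pi_s^\star(0)=(P/m)e^{\delta s_i/\beta}$ and $\pi^\star_s(B)\le2P$.

Define
$$\psi_{s,i}=\beta\sum_{t=1}^T\Big(\sqrt{\pi^{(t)}(B_i)}-\sqrt{\pi_s^\star(B_i)}\Big)^2.$$
By Lemma 5(a), the regret under $r_s$ is at least $\sum_i\psi_{s,i}$. Let $s^i$ be $s$ with coordinate $i$ flipped. The odds of $B_i$ under $\pi_s^\star$ and $\pi_{s^i}^\star$ are both of order $P/m$, and they differ by the factor $e^{\delta/\beta}$. Hence, on every transcript,
$$\psi_{s,i}+\psi_{s^i,i}\gtrsim\frac{TP\delta^2}{m\beta}.\tag{A.2}$$

Let $z_t=\mathsf{KL}(\pi^{(t)}\|\pi_s^\star)$, so that $\mathbb E_s\sum_tz_t\le V/\beta$. Lemma 5(a) gives $y_t\le4P+\min\{1,2z_t\}$, and hence $y_t^2\le32P^2+4z_t$.

Each comparison is affected by at most two coordinates of $s$. By Lemma 5(c), its divergence is $O(\delta^2/x)$ if it is between $0$ and $B$, and $O(\delta^2)$ if it is inside $B$. In case (a), comparisons inside $B$ have zero divergence. Using (A.1), and $P\le1/x$ in case (b), we get
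$$\sum_i\mathsf{KL}(\mathbb P_s\|\mathbb P_{s^i})\lesssim\delta^2I,\qquad I=\begin{cases}(TP+V/\beta)/x&\text{in (a)},\\ TP/x+V/\beta&\text{in (b)}.\end{cases}$$
Choose $\delta^2=\min\{\delta_0^2,c_0m/I\}$, with $c_0$ a universal constant so small that this sum is at most $m/2$. This choice is not circular, because $V$ does not depend on $\delta$.

Apply Lemma 5(d) to (A.2), sum over $i$ using concavity of the square root, and average over $s$. The result is
$$V\gtrsim\frac{TP\delta^2}\beta\gtrsim\min\Big\{\frac{\beta TP}{(1+\beta)^2},\frac{TPm}{\beta I}\Big\}.$$
In (b), the last entry is $\gtrsim\min\{Ax/\beta,ATP/V\}$, which gives the claim. In (a), it is $\gtrsim\min\{x/\beta,TPx/V\}$, and the claim follows from $\sqrt{TPx}\ge\min\{\beta TP,x/\beta\}$. ∎

### A.2 The second term of $\Phi$, and the term $RA$

Suppose first that $\beta^2T\ge A$. Take
$$x=1\vee\min\{\bar M/10,(\beta^2T/A)^{1/3}\},\qquad P=\frac{Ax^2}{10\beta^2T}\le\frac1{10x}.$$
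Then $x\le e^{R-1}$. The remaining hypothesis of Lemma 4 is clear if $x=1$ or $\bar M=\tau$. Otherwise $(10x)^{2+1/\beta}\le\kappa T$, and so
$$ePx^{1/\beta}\le\frac{eA\kappa}{10}\,10^{-1/\beta}\beta^{-2}\le(A-1)\kappa.\tag{A.3}$$
Lemma 4(b) gives $V=\widetilde\Omega(Ax/\beta)=\widetilde\Omega(\min\{A\bar M/\beta,(A^2T/\beta)^{1/3}\})$.

Now suppose that $\beta^2T<A$, so that $\beta<1$. Lemma 4(b) with $x=1$ and $P=1/10$ gives $V\gtrsim\beta T$. To strengthen this, let $\pi_{\mathsf{ref}}$ be uniform, which makes every reward admissible. Let $\mathbb P_i$ correspond to reward $\delta$ at action $i$ and zero elsewhere, and let $\mathbb P_\varnothing$ correspond to the zero reward. Under $\mathbb P_i$,
$$\mathsf{Reg}(\pi)\ge\delta(1-\pi(i))-\beta\log A.$$
Suppose that the laws of $(\pi^{(1)},\dots,\pi^{(n)})$ under $\mathbb P_i$ and $\mathbb P_\varnothing$ are within total variation $1/4$ on average over $i$. Then $A^{-1}\sum_i\mathbb E_i\pi^{(t)}(i)\le1/A+1/4\le3/4$ for all $t\le n$, and therefore
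$$V\ge n(\delta/4-\beta\log A).\tag{A.4}$$
For $n=T$ and $\delta=\sqrt{A/(2T)}$, Lemma 5(c) bounds the average of $\mathsf{KL}(\mathbb P_\varnothing\|\mathbb P_i)$ by $2T\delta^2/(8A)=1/8$. By Pinsker's inequality, (A.4) applies. It gives $\sqrt{AT}\lesssim V+\beta T\log A\lesssim V\ell$.

In both cases, $V$ is $\widetilde\Omega$ of the second term of $\Phi(\bar\Lambda,\bar M)$.

Since $T\ge A$, that term is at least $A/(1+\beta)$. This proves $V=\widetilde\Omega(RA)$ when $R\le8\beta\log A$. Otherwise we use (A.4), which is valid for every $\beta$, with $\delta=R$ and $n=\lceil A/8\rceil$. The two processes can be coupled to agree until action $i$ is first drawn, so the average total variation is at most $2(n-1)/A\le1/4$. Thus $V\ge RA/64$.

### A.3 The first term of $\Phi$

If $\bar\Lambda\le10$, this term is at most $10\min\{1/\beta,\sqrt T\}$, which is at most ten times the second term. Otherwise let $x=\bar\Lambda/10$. Then $1<x\le\min\{T,e^{R-1}\}$, and either $ex<\tau$ or $(10x)^{1+1/\beta}\le A\kappa T$.

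If $x\le\beta^2T$, take $P=x/(10\beta^2T)$. Either $ex<\tau$ or (A.3) holds, so Lemma 4(a) gives $V=\widetilde\Omega(x/\beta)$.

If $x>\beta^2T$, let $\delta=\frac12\sqrt{x/T}\in(\beta/2,1/2]$. Consider two two-block instances with zero reward on $B$ and
$$r_\pm(0)=\log x+\tfrac12\pm\delta,\qquad\pi_{\mathsf{ref}}(B)/\pi_{\mathsf{ref}}(0)=(x\sqrt e)^{1/\beta}.$$
They are admissible, because either $ex<\tau$ or
$$(x\sqrt e)^{1/\beta}\le\frac{e^{1/(2\beta)}x^{1+1/\beta}}{\beta^2T}\le\frac{A\kappa}{10}\Big(\frac{\sqrt e}{10}\Big)^{1/\beta}\beta^{-2}\le(A-1)\kappa.$$
By Lemma 5(c), the divergence between the two transcripts is at most $2T\delta^2/x=1/2$. By Jensen's inequality, every policy $\pi$ satisfies
$$\mathsf{Reg}_+(\pi)+\mathsf{Reg}_-(\pi)\ge-2\beta\log\sum_a\sqrt{\pi_+^\star(a)\pi_-^\star(a)}=2\beta\log\cosh\frac\delta{2\beta}\gtrsim\delta.$$
Lemma 5(d) yields $V\gtrsim T\delta\asymp\sqrt{xT}$.

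### A.4 The term $R\Lambda_\kappa$

If $\Lambda_\kappa\le10$, this term is at most $5RA$. If $R\le100L$, it is covered by Appendix A.3, since $\bar\Lambda\le T$ implies
$$\bar\Lambda\le(1+\beta)\min\{\bar\Lambda/\beta,\sqrt{\bar\Lambda T}\}.\tag{A.5}$$
So assume $\Lambda_\kappa>10$ and $R>100L$. Whenever $R>L$, we have $\Lambda_\kappa\le T<e^R$. Together with $T\ge R$, this gives
$$\Lambda_\kappa^{1+1/\beta}=A\kappa T/R,\qquad\beta\log(A\kappa)\le L.\tag{A.6}$$

Let $x=\Lambda_\kappa/10$ and $\pi_{\mathsf{ref}}(B)/\pi_{\mathsf{ref}}(0)=(A-1)\kappa\le e^{L/\beta}$. Give $B$ reward zero. Give action $0$ reward $R$ in the *far* instance and reward $\log x$ in the *near* instance. Both instances are admissible.

Let $\omega_B=\pi^\star(B)/\pi^\star(0)$. The variational formula for KL divergence gives, for every $\vartheta\in\mathbb R$,
$$\mathsf{Reg}(\pi)\ge\vartheta\pi(B)-\beta\log\frac{1+\omega_Be^{\vartheta/\beta}}{1+\omega_B}\ge\vartheta\pi(B)+\beta\log(1+\omega_B)-\beta\omega_Be^{\vartheta/\beta}.\tag{A.7}$$
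We take $\vartheta=R/2$ in the far instance and $\vartheta=-2L$ in the near instance. In both, $\omega_Be^{\vartheta/\beta}\le e^{-L/\beta}\le1/T$.

Let $Y=\sum_{t=1}^Ty_t$. In the far instance, (A.7) gives $V\ge\frac R2\mathbb E_{\rm far}Y-\beta$. If $\mathbb E_{\rm far}Y\ge x/24$, then $V\ge Rx/100$, because $\beta\le R/100$.

Suppose instead that $\mathbb E_{\rm far}Y<x/24$. For $p\le q$, the divergence of $\mathrm{Ber}(p)$ from $\mathrm{Ber}(q)$ is at most $-\log(1-q)$. With $q=1/(1+x)$, each comparison between $0$ and $B$ contributes at most $1/x$. By (A.1), $\mathsf{KL}(\mathbb P_{\rm far}\|\mathbb P_{\rm near})\le1/8$. The inequalities of Markov and Pinsker then give $\mathbb P_{\rm near}(Y\le x/6)\ge1/2$.

Put $z=Rx/T\le1$. In the near instance, (A.6) gives $\omega_B\ge5z\,10^{1/\beta}$. By convexity, $e^{z/\beta}\le1+z(e^{1/\beta}-1)\le1+\omega_B$. Summing (A.7) over $t$, the regret on the event $\{Y\le x/6\}$ is at least $Rx-Lx/3-\beta\ge Rx/2$. Hence $V\ge Rx/4$.

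Appendices A.2–A.4 together prove the lower bound. ∎

## Appendix B: Proof of auxiliary lemmas

### B.1 Proof of Lemma 1

*Levels.* By (5.1), every $\widehat p$ is within $0.02$ of the true winning probability. A replacement in the leader scan therefore never lowers the reward. A rejected action exceeds the current leader by at most $\sigma^{-1}(0.54)<1/4$. Hence $r^\star(b_k)\ge\max_Ur^\star-1/4$.

Since $\sigma^{-1}(0.33)>-3/4$, we have
$$-\tfrac34\le r^\star(a)-r^\star(b_k)\le\tfrac14\qquad\text{for }a\in S_k.\tag{B.1}$$
Since $\sigma^{-1}(0.37)<-1/2$, every action left in $U$ has reward below $r^\star(b_k)-1/2$. In particular, $a^\circ\in S_1$.

*Depths.* Fix $k\ge2$, and let $g=r^\star(b_1)-r^\star(b_k)>(k-1)/2$. The action $b_k$ beats $b_1$ with probability between $e^{-g}/2$ and $e^{-g}$. Let $n$ be the number of duels made in the depth measurement. Since $\sqrt u\le\sqrt w/4$, (5.1) gives
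$$n\le\tfrac{25}8we^g\ \text{ always},\qquad n\ge\tfrac9{16}we^g\ \text{ if the $w$-th win occurs}.\tag{B.2}$$
In the latter case $h_k\ge1$ and $-0.58\le\log h_k-g\le1.14$. Combined with (B.1), this proves $r\in\mathcal F$. It also gives $e^g\le16T/9$, so only $O(\ell)$ levels are formed.

Let $a$ be a best action of the current $U$. Then $g\le\Delta(a)+1/4$. Because $\pi_{\mathsf{ref}}(S_1)\ge\pi_{\mathsf{ref}}(a^\star)$, we also have $\lambda\le(T\rho(a)/R)^{\beta/(\beta+1)}$. Therefore
$$n\le\min\{\tfrac{25}8we^g,\ 9w\lambda+1\}\le10w\Lambda.$$
Thus $h_k\le10\Lambda$, and Stage I makes $O(\ell^2(A+\Lambda))$ duels. Its regret bound follows from (5.2).

*Discarded mass.* Since $\pi^\star\le e^{R/\beta}\pi_{\mathsf{ref}}$, we have $\pi^\star(\mathcal A_0)\ge1-1/T$. Hence $\log(1/\pi^\star(\mathcal A_0))\le2/T$.

If a budget runs out, (B.2) gives $e^g\ge\frac{72}{25}\lambda\ge e\lambda$. Then $\lambda\le e^{\Delta(a)}$, and so $\lambda\le\Lambda$. Moreover, every action in $S_1$ exceeds every action in $U$ by at least $g-1\ge\log\lambda$. Consequently,
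$$\frac{\pi^\star(U)}{\pi^\star(G)}\le\frac{\pi_{\mathsf{ref}}(U)}{\pi_{\mathsf{ref}}(S_1)}\lambda^{-1/\beta}=\frac{R\lambda}T\le\frac{R\Lambda}T.\tag{B.3}$$
The last claim follows from $\pi^\star(\mathcal A_0)/\pi^\star(G)=1+\pi^\star(U)/\pi^\star(G)$. ∎

### B.2 Proof of Lemma 2

Write $f=f_j$. The objective (3.2) is strictly convex and diverges at the boundary of the simplex, so its minimizer has full support. The first-order condition reads
$$\beta\log\frac{\pi(a)}{\pi_f(a)}=\varepsilon\omega(a)-\nu\qquad\text{for all }a\in G,$$
for some constant $\nu$. Some action has $\pi(a)\le\pi_f(a)$, so $\nu>0$.

Averaging under $\pi$ and using $\mathbb E_\pi\omega=2$ gives $D_f(\pi)=2\varepsilon-\nu$. Hence $D_f(\pi)\le2\varepsilon$ and $\nu\le2\varepsilon$. Averaging under $q$ gives
$$\varepsilon\,\mathbb E_q\omega=\nu+D_f(q)-\beta\,\mathsf{KL}(q\|\pi)\le2\varepsilon+D_f(q).$$
For the third claim, take $q=p_k$ in this identity. Then use $\mathsf{KL}(p_k\|\pi)=\log(1/P_k)$ and $\mathbb E_{p_k}\omega\le2/P_k$. ∎

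### B.3 Proof of Lemma 3

Write $n=n_j$, $v=v_j$ and $f=f_{j+1}$. By (5.1) and Lemma 1, $r$ is feasible for (3.3). Hence $f$ satisfies (3.3) as well, and $|\sqrt{m_f}-\sqrt{m_r}|\le2\sqrt{u/n}$ for every pair of test sets.

**From moments to averaged errors.** Let $E\subseteq S_k$ and $E'\subseteq S_{k'}$ be test sets. We claim that there is a probability distribution $\nu$ on $E\times E'$ with
$$\nu(a,b)\asymp\pi(a\mid E)\,\pi(b\mid E'),\qquad\big(\mathbb E_\nu[d(a)-d(b)]\big)^2\lesssim\frac{u\,\chi_{kk'}}{n\,\mu(E\times E')}.\tag{B.4}$$
Since $\mu$ is symmetric, we may exchange $E$ and $E'$ and assume $h_k\ge h_{k'}$. Write $\chi=\chi_{kk'}$.

On $E\times E'$, both $f(a)-f(b)$ and $r(a)-r(b)$ lie within $4$ of $-\log\chi\le0$. Throughout that interval, $\sigma\asymp\sigma'\asymp1/\chi$. In particular $m_f\asymp m_r\asymp\mu(E\times E')/\chi$. By the mean value theorem, there are points $z_{ab}$ in the interval such that
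$$\Big|\sum_{a\in E,\,b\in E'}\mu(a,b)\sigma'(z_{ab})\big(d(a)-d(b)\big)\Big|=|m_f-m_r|\lesssim\sqrt{\frac{u\,\mu(E\times E')}{n\chi}}.$$
Take $\nu(a,b)\propto\mu(a,b)\sigma'(z_{ab})$. Its normalizing constant has order $\mu(E\times E')/\chi$. On $E\times E'$, the weight $\mu(a,b)$ is proportional to $\pi(a)\pi(b)$. This proves (B.4).

**Errors within a level.** Since $\sum_k\eta_k\le1/2$, we have $\mu(a,b)\ge\pi(a)\pi(b)/2$ for all pairs. For $a\in S_k$, we have more precisely
$$\mu(\{a\}\times S_k)\ge\frac{\pi(a)}2\Big(P_k+\min\Big\{1,\frac\varepsilon{\beta P_k}\Big\}\Big)\ge\frac{\pi(a)}{2\theta_k}.$$
Apply (B.4) to $(\{a\},S_k)$ for each $a\in S_k$. This produces a Markov kernel $Q$ on $S_k$ with $c_1p_k\le Q(a,\cdot)\le p_k/c_1$, for a universal $c_1\in(0,1)$. The residual $\xi=d-Qd$ satisfies
$$\xi(a)^2\lesssim\frac{u\theta_k}{n\pi(a)},\qquad\text{and hence}\qquad\mathbb E_{p_k}\xi^2\lesssim s_k^2:=\frac{uA\theta_k}{nP_k}.$$

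Let $\varphi=Qd$, so that $\varphi=Q\varphi+Q\xi$, and write $\operatorname{osc}=\max-\min$. The lower bound on $Q$ gives $\operatorname{osc}(Q\varphi)\le(1-c_1)\operatorname{osc}\varphi$, which is Doeblin's contraction. The upper bound gives $\|Q\xi\|_\infty\le\mathbb E_{p_k}|\xi|/c_1$. Together they imply $\operatorname{osc}\varphi\lesssim s_k$. Let $\bar d_k$ be any value of $\varphi$. Then
$$(d(a)-\bar d_k)^2\lesssim\frac{u\theta_k}{n\pi(a)}+s_k^2,\qquad\mathbb E_{p_k}(d-\bar d_k)^2\lesssim s_k^2.\tag{B.5}$$

**Errors across levels.** Set $c=\bar d_{k_\star}$. Since $P_{k_\star}\ge1/K$, we have $\theta_{k_\star}\le K$ and $s_{k_\star}^2\le uAK^2/n$. Fix $a\in S_k$. By the definition of $v$, one of the following two cases holds.

*Case 1: $\chi_{kk_\star}\le v$.* Apply (B.4) to $(\{a\},S_{k_\star})$, and use (B.5) on $S_{k_\star}$. This gives
$$(d(a)-c)^2\lesssim\frac{uKv}{n\pi(a)}+\frac{uAK^2}n.$$

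*Case 2: $\theta_k\le v$.* Apply (B.4) to $(S_k,S_{k_\star})$, where $\chi_{kk_\star}\le H$, and use (B.5) on both levels. This gives $(\bar d_k-c)^2\lesssim uKH/(nP_k)+s_k^2+s_{k_\star}^2$. Using (B.5) once more,
$$(d(a)-c)^2\lesssim\frac{uv}{n\pi(a)}+\frac{u(Av+KH)}{nP_k}+\frac{uAK^2}n.$$

In both cases the lemma follows from $v\ge1$, $1/\pi(a)\le A\omega(a)$ and $1\le1/P_k\le K\omega(a)$. ∎

## Appendix C: Proof of the upper bound in Theorem 2

By (4.1), it suffices to remove the term $R\tau$. If $R\le L$, (A.5) absorbs it. Assume $R>L$, so that (A.6) holds. We change Stage I in two ways.

1. Use $\mathcal A_0=\{a:\pi_{\mathsf{ref}}(a)\ge1/(A^2T\kappa\tau^{1/\beta})\}$.
2. Use $\lambda=\Lambda_\kappa$ until a budget first runs out. At that point, discard only the set $U'=\{a\in U:\pi_{\mathsf{ref}}(a)\le\kappa\,\pi_{\mathsf{ref}}(S_1)\}$. Then resume from the leader step on the remaining actions, if there are any, with unlimited budgets.

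Consider the first change. Let $a'$ maximize $\pi_{\mathsf{ref}}$, so that $\pi_{\mathsf{ref}}(a')\ge1/A$. By Assumption 1, either $e^{\Delta(a')}<\tau$ or $\pi_{\mathsf{ref}}(a^\star)\ge1/(A\kappa)$. In both cases
$$\sum_a\pi_{\mathsf{ref}}(a)e^{-\Delta(a)/\beta}\ge\frac1{A\kappa\tau^{1/\beta}}.$$
Hence $\pi^\star\le A\kappa\tau^{1/\beta}\pi_{\mathsf{ref}}$, and $\pi^\star(\mathcal A_0)\ge1-1/T$ still holds. By (A.6) and $\tau\le T$, the first inequality of (5.2) becomes
$$\mathsf{Reg}(q)\le\mathbb E_q\Delta+3L.\tag{C.1}$$

Now consider the second change. The proofs of (B.1) and (B.2) are unaffected. So $a^\circ\in S_1$, $r\in\mathcal F$, and the loop runs $O(\ell)$ times. All evaluations of $\widehat p$ together cost $\widetilde O(RA)$, and the depth measurements with a finite budget cost $\widetilde O(R\Lambda_\kappa)$. As in (B.3),
$$\pi^\star(U')/\pi^\star(G)\le A\kappa\Lambda_\kappa^{-1/\beta}=R\Lambda_\kappa/T.$$

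Every $a\in U\setminus U'$ has $\pi_{\mathsf{ref}}(a)>\kappa\pi_{\mathsf{ref}}(a^\star)$. Assumption 1 then gives $\Delta(b_1)<\Delta(a)<\log\tau\le L$. By (B.2), each later depth measurement takes at most $4w\tau$ duels. By (C.1), each of these duels costs $O(L)$. Their total cost is $\widetilde O(\tau)$, which (A.5) absorbs.

Finally, $H\le10\bar\Lambda$ and $M\le\bar M$. Sections 5.2–5.4 apply as before and bound the sum in (5.3) by $\widetilde O(R+\Phi(\bar\Lambda,\bar M))$. By (C.1), the event $\mathcal E^c$ adds only $\widetilde O(R)$ to the expected regret. ∎

## Appendix D: Proof of Proposition 1

Write $\gamma=\beta/(\beta+1)$ and $\alpha=\alpha_T>1$. If $\Lambda>1$, let $a$ attain the maximum that defines it. The map $z\mapsto\min\{e^{\Delta(a)},z^\gamma\}$ is subadditive, so
$$\Lambda\le\sum_{b:\Delta(b)\ge\Delta(a)}\min\Big\{e^{\Delta(b)},\Big(\frac{T\pi_{\mathsf{ref}}(b)}{R\pi_{\mathsf{ref}}(a^\star)}\Big)^\gamma\Big\}.$$
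The pairs $(a^\star,b)$ thus contribute at least $R\alpha^{1-\gamma}\Lambda$ to (3.1). If $\Lambda=1$, the third term of (3.1) is already this large. In either case,
$$\mathcal R_{\mathsf{LY}}\gtrsim RA^2\sqrt T+T/\alpha+\alpha+R\alpha^{1-\gamma}\Lambda.$$
The right side dominates $RA$, $R\Lambda$ and $\sqrt{AT}$. It remains to bound $\min\{\Lambda/\beta,\sqrt{\Lambda T}\}$.

- If $\beta\ge1/\log T$, then $\Lambda/\beta\lesssim\mathcal R_{\mathsf{LY}}\log T$.
- If $\alpha>T$, then $\sqrt{\Lambda T}\le\Lambda+\alpha\lesssim\mathcal R_{\mathsf{LY}}$.
- Otherwise $\alpha^\gamma\le e$, and $\sqrt{\Lambda T}\le T/\alpha+\alpha\Lambda\lesssim\mathcal R_{\mathsf{LY}}$. ∎

## Appendix E: Technical lemmas

The following facts are standard.

**Lemma 5.**

*(a) For distributions $p,q$ on a finite set,*
$$\sum_a\frac{(p(a)-q(a))^2}{p(a)+q(a)}\le2\min\{1,\mathsf{KL}(p\|q)\}.$$
*For disjoint sets $E_i$, we have $\sum_i(\sqrt{p(E_i)}-\sqrt{q(E_i)})^2\le\mathsf{KL}(p\|q)$. In particular, $p(E)\le2q(E)+2\,\mathsf{KL}(p\|q)$ for every set $E$.*

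*(b) If $X\sim\mathrm{Bin}(n,p)$, then $\mathbb P(|\sqrt X-\sqrt{np}|>\sqrt u)\le2e^{-u}$.*

*(c) $\mathsf{KL}\big(\mathrm{Ber}(\sigma(z))\|\mathrm{Ber}(\sigma(z'))\big)\le\frac12(z-z')^2\max\sigma'$, where the maximum is over the interval between $z$ and $z'$. Moreover, $\sigma'(z)\le\min\{1/4,e^{-|z|}\}$.*

*(d) If $\psi,\psi'\ge0$ and $\psi+\psi'\ge s\ge0$ pointwise, then $\mathbb E_{\mathbb P}\psi+\mathbb E_{\mathbb P'}\psi'\ge s\big(1-\sqrt{\mathsf{KL}(\mathbb P\|\mathbb P')/2}\big)$.*

*Proof.* (a) Jensen's inequality gives $\mathsf{KL}(p\|q)\ge-2\log\sum\sqrt{pq}\ge\sum(\sqrt p-\sqrt q)^2$. Merging atoms does not increase KL divergence, which gives the claims about sets. The first claim follows because $(p-q)^2/(p+q)$ is at most both $|p-q|$ and $2(\sqrt p-\sqrt q)^2$.

(b) The Chernoff bound for either tail of $X/n$ at level $x$ is $\exp(-n\,\mathsf{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(p)))$. By (a), this divergence is at least $(\sqrt x-\sqrt p)^2$.

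(c) The divergence is a Bregman divergence of $z\mapsto\log(1+e^z)$, whose second derivative is $\sigma'(z)=\sigma(z)\sigma(-z)$.

(d) Integrate $\psi+\psi'$ against $\min\{d\mathbb P,d\mathbb P'\}$ and apply Pinsker's inequality. ∎

## References

- Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L. and Schapire, R. (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Ben Yahmed, A., Abeille, M. and Calauzènes, C. (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Cen, S. et al. (2025). Value-incentivized preference optimization: A unified approach to online and offline RLHF. *ICLR*.
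- Chen, M., Chen, Y., Sun, W. and Zhang, X. (2025). Avoiding exp(R_max) scaling in RLHF through preference-based exploration. arXiv:2502.00666.
- Chen, P., Gao, C. and Zhang, A. Y. (2022). Optimal full ranking from pairwise comparisons. *Annals of Statistics*.
- Christiano, P. et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Falahatgar, M., Hao, Y., Orlitsky, A., Pichapati, V. and Ravindrakumar, V. (2017). Maxing and ranking with few assumptions. *NeurIPS*.
- Foster, D. J., Gentile, C., Mohri, M. and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Ji, K., Zhao, Q., Zhao, H., Di, Q. and Gu, Q. (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Li, G. and Yan, Y. (2025). Towards efficient online exploration for reinforcement learning with human feedback. arXiv:2509.22633.
- Ouyang, L. et al. (2022). Training language models to follow instructions with human feedback. *NeurIPS*.
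- Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.
- Wang, Z., Hong, H. and Wang, H. (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
- Wu, D., Shi, C., Yang, J. and Shen, C. (2025). Greedy sampling is provably efficient for RLHF. *NeurIPS*.
- Xie, T. et al. (2025). Exploratory preference optimization: Harnessing implicit Q\*-approximation for sample-efficient RLHF. *ICLR*.
- Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer.
- Zhang, C., Li, X., Di, Q., Zhang, W. and Gu, Q. (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
- Zhao, H., Ye, C., Xiong, W., Gu, Q. and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.
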